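\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb}
\usepackage[colorlinks = true, linkcolor = blue, urlcolor = blue, citecolor = red]{hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\off}{\operatorname{off}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}

\title[Decomposable maps and injectivity]{Decomposable positive maps and injectivity, with applications to PPT entanglement}
\author{Claude}
\date{Autonomous unpublished manuscript}

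\begin{document}

\begin{abstract}
By a theorem of St{\o}rmer, a positive map into $B(H)$ which detects no PPT entangled state is the sum of a completely positive and a completely copositive map. We ask whether the two summands can be found in the algebra where the map takes its values. For each fixed $n\geq 2$, we prove that this is possible for all such maps from $M_n$ to a von Neumann algebra if and only if the algebra is injective. The same construction characterizes the weak expectation property and nuclearity of unital $C^*$-algebras through the partial transposition of a single qubit.

The question comes from the free and random positive maps of Collins, Hayden and Nechita. For fixed $n$, large $d$, and mean strictly above the positivity threshold, we show that their Gaussian maps $M_n\to M_d$ detect no PPT state unless the ancilla has dimension at least proportional to $d$. We also construct unital maps $M_2\to M_d$ which have this property and remain at a fixed distance from all decomposable maps.
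\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

Positive maps serve in quantum information theory as tests for entanglement, and a new test is usually measured against partial transposition. A map which is the sum of a completely positive and a completely copositive map is called decomposable. It cannot detect a state with positive partial transpose (a PPT state). St{\o}rmer \cite{sto} proved the converse for maps into the algebra $B(H)$ of all bounded operators on a Hilbert space. For this reason, indecomposability and the ability to detect PPT entanglement are commonly treated as one property.

Collins, Hayden and Nechita \cite{chn} introduced positive maps with values in a free product von Neumann algebra, together with random matrix models of them. For $n>16$ and suitable parameters, they showed that the Gaussian models $M_n\to M_d$ are indecomposable when $d$ is large. Recently, Lee \cite{lee} proved that the positive free maps attached to freely infinitely divisible measures detect no PPT state, and this class contains the limits of the Gaussian models. Yet the trace computation of \cite{chn} survives in the limit. These free maps therefore have a decomposition in $B(H)$, and none in the von Neumann algebra generated by their range (Proposition \ref{prop:free}). This leads to the question studied here: \emph{in which algebras does St{\o}rmer's theorem hold, and how large must $n$ be to see it fail?}

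To be precise, let $\cA\subseteq B(H)$ be a unital $C^*$-algebra and let $\Phi:M_n\to\cA$ be linear. We call $\Phi$ \emph{decomposable in $\cA$} if $\Phi=\Phi_1+\Phi_2\circ\top$, where $\top$ is the transposition and $\Phi_1,\Phi_2:M_n\to\cA$ are completely positive. We call it \emph{spatially decomposable} if it is decomposable in $B(H)$. Following \cite{lmm}, $\Phi$ is \emph{$m$-decomposable} if $[\Phi\otimes\id_m](\rho)\geq0$ for every PPT matrix $\rho\in M_n\otimes M_m$.

Our main result answers the question for von Neumann algebras. A qubit is always enough (see Section \ref{sec:inj}).

\begin{theorem}\label{thm:inj}
Let $\cM$ be a von Neumann algebra and fix any $n\geq2$. The following are equivalent:
\begin{enumerate}
\item $\cM$ is injective.
\item Every spatially decomposable map $M_n\to\cM$ is decomposable in $\cM$.
\item Every normal PPT state on $M_n\otimes\cM$ is a norm limit of states of the form $C\mapsto\Tr(\rho\,[\id_n\otimes\Lambda](C))$, where $m\geq 1$, $\rho\in M_n\otimes M_m$ is a PPT density matrix, and $\Lambda:\cM\to M_m$ is normal, unital and completely positive.
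\end{enumerate}
\end{theorem}

By the third condition, every non-injective system shares with a qubit a PPT state that cannot be obtained, even approximately, by sending the second half of a finite dimensional PPT state through a channel. There are two counterparts for $C^*$-algebras.

\begin{theorem}\label{thm:cstar}
Let $\cA$ be a unital $C^*$-algebra and fix any $n\geq2$.
\begin{enumerate}
\item $\cA$ has the weak expectation property if and only if, for all $q$, every spatially decomposable map $M_n\to M_q(\cA)$ is a norm limit of maps decomposable in $M_q(\cA)$.
\item $\cA$ is nuclear if and only if every PPT element of $M_n\otimes\cA$ is a norm limit of elements $[\id_n\otimes\Lambda](\rho)$, where $m\geq1$, $\rho\in M_n\otimes M_m$ is PPT, and $\Lambda:M_m\to\cA$ is completely positive.
\end{enumerate}
\end{theorem}

Our last result, proved in Section \ref{sec:random}, describes the form this phenomenon takes in finite dimension. A map into $M_d$ is decomposable as soon as it is $d$-decomposable. We show that an ancilla of this order can be necessary, even for maps that are far from decomposable.

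\begin{theorem}\label{thm:finite}
\begin{enumerate}
\item Fix $n\geq2$ and $a>2/\sqrt n$. Let $\Phi_d:M_n\to M_d$ have Choi matrix $aI+G$, where $G$ is a standard $\mathrm{GUE}_{nd}$ matrix. There is $\gamma=\gamma(n,a)>0$ such that, almost surely for large $d$, $\Phi_d$ is $\lfloor\gamma d\rfloor$-decomposable. If $4a^2<\beta\leq1$, then, almost surely for large $d$, it is not $\lceil\beta d\rceil$-decomposable.
\item There are absolute constants $\gamma_0,\delta_0>0$ such that, for all large $d$, some unital $\lfloor\gamma_0d\rfloor$-decomposable map $M_2\to M_d$ is at norm distance at least $\delta_0$ from every decomposable map.
\end{enumerate}
\end{theorem}

The closest earlier result is Haagerup's theorem \cite{haa} that a von Neumann algebra is injective exactly when all completely bounded maps into it are linear combinations of completely positive ones. Such combinations are also called decomposable, but that notion involves no transposition. Haagerup's theorem was followed by several finite dimensional tests for the weak expectation property \cite{jlm,fkp} and for nuclearity \cite{kav}, built on free group generators and related operator systems. Our main step is to encode one of these tests in the decomposability of a map on $M_2$. A further argument removes the matrix amplifications in the von Neumann case. Theorem \ref{thm:finite} requires in addition a spectral bound for Gaussian matrices which holds simultaneously for all matrix coefficients of size up to a small multiple of $d$.

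Section \ref{sec:facts} fixes notation and presents the free example. Section \ref{sec:tridiagonal} contains the encoding. Section \ref{sec:algebras} proves Theorems \ref{thm:inj} and \ref{thm:cstar}, and Section \ref{sec:random} deals with random maps.

\section{Decomposable maps: definitions and a first example}
\label{sec:facts}

We write $M_n$ for the $n\times n$ complex matrices, $E_{ij}$ for their matrix units, and $\Tr_n$ for the partial trace over $M_n$. On $M_n\otimes\cA$ we put $C^\Gamma=[\top\otimes\id](C)$. An element $C$ is PPT if $C\geq0$ and $C^\Gamma\geq0$. A functional $\omega$ is PPT if $\omega$ and $C\mapsto\omega(C^\Gamma)$ are both positive.

A map $\Phi:M_n\to\cA$ is completely positive exactly when its Choi matrix $C_\Phi=\sum_{i,j}E_{ij}\otimes\Phi(E_{ij})$ is positive. Hence $\Phi$ is decomposable in $\cA$ if and only if
$$C_\Phi=P+Q^\Gamma\qquad\text{for some positive }P,Q\in M_n\otimes\cA.$$

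\begin{theorem}[St{\o}rmer \cite{sto}]
A map $M_n\to B(H)$ is decomposable in $B(H)$ if and only if it is $m$-decomposable for every $m$.
\end{theorem}

In particular, spatial decomposability does not depend on the faithful representation of $\cA$. We shall use three elementary observations.

First, if $V:\mathbb C^m\to H$ is linear and $\xi=\sum_kVe_k\otimes e_k$, then
\begin{equation}\label{eq:pairing}
\langle\xi,[\Phi\otimes\id_m](\rho)\xi\rangle=\Tr\big[\rho^\top(I_n\otimes V)^*C_\Phi(I_n\otimes V)\big].
\end{equation}
The full transpose $\rho^\top$ is PPT whenever $\rho$ is.

Second, call a PPT matrix $\rho$ \emph{normalized} if $\Tr_n\rho=I$. Every nonzero PPT matrix in $M_n\otimes M_m$ has the form $(I_n\otimes W)\rho(I_n\otimes W)^*$ with $\rho\in M_n\otimes M_{m'}$ normalized and $m'\leq m$. It is thus enough to test $m$-decomposability on normalized matrices. These satisfy $0\leq\rho\leq I$, because PPT implies the reduction inequality $\rho\leq I_n\otimes\Tr_n\rho$ \cite{hho}.

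Third, a map on $M_2$ can be regarded as a map on $M_n$ by padding its Choi matrix with zeros. This changes neither decomposability nor approximate decomposability, in any algebra. A counterexample for $n=2$ therefore gives one for every $n\geq2$.

\subsection{Operator algebras}
A von Neumann algebra $\cM\subseteq B(H)$ is \emph{injective} if there is a conditional expectation from $B(H)$ onto $\cM$. A unital $C^*$-algebra $\cA\subseteq B(H)$ has the \emph{weak expectation property} (WEP) if the inclusion $\cA\subseteq\cA^{**}$ extends to a unital completely positive map $B(H)\to\cA^{**}$. It is \emph{nuclear} if its identity map is a pointwise limit of compositions $\cA\to M_m\to\cA$ of completely positive contractions. The following facts are standard \cite{con,boz,pis-book}.
\begin{itemize}
\item A von Neumann algebra has the WEP if and only if it is injective.
\item Type I algebras are injective. Injectivity passes to commutants, matrix amplifications, direct products, and weak closures of directed unions.
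\item $\cA$ is nuclear if and only if $\cA^{**}$ is injective.
\item A finite injective algebra with separable predual is a direct sum of algebras $\mathcal Z_k\otimes M_k$ and $\mathcal Z\bar\otimes\mathcal R$, where $\mathcal Z_k,\mathcal Z$ are abelian and $\mathcal R$ is the hyperfinite $\mathrm{II}_1$ factor.
\end{itemize}

\subsection{The free semicircular maps}
We realize free standard semicircular elements on the full Fock space as $s_\alpha=\ell_\alpha+\ell_\alpha^*$, where the $\ell_\alpha$ are isometries with orthogonal ranges \cite{vdn}. For self-adjoint matrices $t_\alpha$ this gives
\begin{equation}\label{eq:khintchine}
\Big\|\sum_\alpha s_\alpha\otimes t_\alpha\Big\|\leq2\Big\|\sum_\alpha t_\alpha^2\Big\|^{1/2}.
\end{equation}
Let $\sigma_1,\dots,\sigma_{n^2}$ be a Hilbert--Schmidt orthonormal basis of $M_n$ made of self-adjoint matrices, and put $S=n^{-1/2}\sum_\alpha\sigma_\alpha\otimes s_\alpha$. The map $\Phi^{(a)}$ with Choi matrix $a+S$ is the one which \cite{chn} attaches to the semicircle law of mean $a$ and variance $1$. It takes values in the tracial algebra $W^*(s_1,\dots,s_{n^2})$.

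The first half of the next statement is a case of \cite[Theorem 1.1]{lee}. The second is the free form of the computation in \cite[Section 5]{chn}.

\begin{proposition}\label{prop:free}
If $a\geq2/\sqrt n$, then $\Phi^{(a)}$ is spatially decomposable. If $a<1/2$, it is not decomposable in $W^*(s_1,\dots,s_{n^2})$.
\end{proposition}

\begin{proof}
Write a normalized PPT matrix as $\rho=\sum_\alpha\sigma_\alpha^\top\otimes t_\alpha$. Then $\sum t_\alpha^2=\Tr_n(\rho^2)\leq I$, so \eqref{eq:khintchine} gives
$$[\Phi^{(a)}\otimes\id](\rho)=a+n^{-1/2}\sum_\alpha s_\alpha\otimes t_\alpha\geq a-2/\sqrt n.$$
By \eqref{eq:khintchine} again, $2-S$ is PPT. Its product with any $P+Q^\Gamma$ has non-negative trace, whereas $(2-S)(a+S)$ has normalized trace $2a-1$.
\end{proof}

This example concerns one particular algebra and needs $n\geq17$. The next section removes both restrictions.

\section{A construction via tridiagonal matrices}
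\label{sec:tridiagonal}

In this section $\cB$ is an arbitrary unital $C^*$-algebra. We reduce the following order problem to the decomposability of a map on $M_2$.

\begin{definition}
Let $x=(x_1,\dots,x_r)$ and $g$ be self-adjoint elements of $\cB$. The problem $(x;g)$ is \emph{solvable in $\cB$} if there are self-adjoint $y_1,\dots,y_r\in\cB$ such that
$$y_j\geq x_j,\qquad y_j\geq-x_j,\qquad y_1+\dots+y_r\leq g.$$
\end{definition}

\begin{theorem}\label{thm:encoding}
Let $r\geq1$, $\delta>0$ and $L=7r$. There are $\eta>0$ and hermiticity preserving maps $\phi_0,\dots,\phi_{r+1}:M_2\to M_L$ such that, for every $\cB$ and every problem $(x;g)$ in $\cB$, the map
$$\Psi_{x,g}=\phi_0(\cdot)\otimes1+\sum_{j=1}^r\phi_j(\cdot)\otimes x_j+\phi_{r+1}(\cdot)\otimes g$$
has the following properties:
\begin{enumerate}
\item If $\|g\|\leq1$ and $(x;g)$ is solvable in $\cB$, then $\Psi_{x,g}$ is decomposable in $M_L(\cB)$.
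\item If $\Psi_{x,g}$ is within distance $\eta$ of a map decomposable in $M_L(\cB)$, then $(x;g+\delta)$ is solvable in $\cB$.
\end{enumerate}
\end{theorem}

\subsection{Maps associated to pairs of tridiagonal matrices}
An \emph{edge matrix} is a positive element of $M_L(\cB)$ supported on the rows and columns $\{i,i+1\}$, for some $i$. Let $\cC_L$ be the cone of sums of edge matrices. It contains every positive invertible tridiagonal matrix $T$. Indeed, subtracting the edge matrix
$$\begin{pmatrix}T_{11}&T_{12}\\T_{21}&T_{21}T_{11}^{-1}T_{12}\end{pmatrix}$$
leaves a positive invertible tridiagonal matrix of size $L-1$, and one continues by induction.

To self-adjoint tridiagonal matrices $X,Y\in M_L(\cB)$ we associate the hermiticity preserving map $\Phi_{X,Y}:M_2\to M_L(\cB)$ given by
\begin{align*}
\Phi_{X,Y}(E_{11})&=\diag(X_{11},Y_{22},X_{33},Y_{44},\dots),\\
\Phi_{X,Y}(E_{22})&=\diag(Y_{11},X_{22},Y_{33},X_{44},\dots),\\
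\Phi_{X,Y}(E_{12})&=\sum_{i<L}E_{i,i+1}\otimes(X_{i,i+1}+Y_{i,i+1}).
\end{align*}
A shift in the off-diagonal block is familiar from the PPT entangled states of P.~Horodecki on $\mathbb C^2\otimes\mathbb C^4$ \cite{hor}.

\begin{lemma}\label{lem:split}
The map $\Phi_{X,Y}$ is decomposable in $M_L(\cB)$ if and only if there is a self-adjoint tridiagonal $Z\in M_L(\cB)$ with zero diagonal such that $X+Z\in\cC_L$ and $Y-Z\in\cC_L$.
\end{lemma}

\begin{proof}
We index Choi matrices by pairs $(k,i)\in\{1,2\}\times\{1,\dots,L\}$, and put
$$\mathsf P_i=\{(1,i),(2,i+1)\},\qquad\mathsf Q_i=\{(2,i),(1,i+1)\}.$$
Let $T$ be an edge matrix on $\{i,i+1\}$. For odd $i$, the Choi matrix of $\Phi_{T,0}$ is a copy of $T$ placed on $\mathsf P_i$. For even $i$, its partial transpose is a copy of $T$ placed on $\mathsf Q_i$. The same holds for $\Phi_{0,T}$ with the parities exchanged. Since $\Phi_{X,Y}$ is additive in $(X,Y)$ and equals $\Phi_{X+Z,Y-Z}$, the condition is sufficient.

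Conversely, let the Choi matrix be $P+Q^\Gamma$ with $P,Q\geq0$. Let $P_i$ be the principal submatrix of $P$ on $\mathsf P_i$, and $Q_i$ that of $Q$ on $\mathsf Q_i$. View both as edge matrices on $\{i,i+1\}$, and set
$$X'=\sum_{i\text{ odd}}P_i+\sum_{i\text{ even}}Q_i,\qquad Y'=\sum_{i\text{ odd}}Q_i+\sum_{i\text{ even}}P_i.$$
The entry $((1,i),(2,i+1))$ of the Choi matrix shows that $X'+Y'$ and $X+Y$ agree off the diagonal. For $1<i<L$, the entry $X'_{ii}$ is the sum of the diagonal entries of $P$ and $Q$ at $(k,i)$, where $k=1$ for odd $i$ and $k=2$ for even $i$. Thus $X'_{ii}=X_{ii}$, and likewise $Y'_{ii}=Y_{ii}$. For $i\in\{1,L\}$ one of the two positive terms is missing. Adding it keeps $X'$ and $Y'$ in $\cC_L$. Now $Z=X'-X=Y-Y'$ is as required.
\end{proof}

\subsection{Encoding a pair of inequalities}
Write $\off(T)=\sum_{i\neq j}T_{ij}\in\cB$. For parameters $\lambda>1$ and $K\geq2$, a self-adjoint $x\in\cB$, and $T\in M_6(\cB)$, define
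$$D(x)=\diag\Big(K\lambda,\frac K\lambda,1+x,1-x,\frac K\lambda,K\lambda\Big),\qquad\theta(T)=\frac{\off(T)+4K+\lambda+\lambda^{-1}}{\lambda-\lambda^{-1}}.$$

\begin{lemma}\label{lem:block}
\begin{enumerate}
\item If $\nu\geq0$ and $T\in\cC_6$ has diagonal $D(x)+\nu$, then
$$\theta(T)+\frac{6\lambda\nu}{\lambda-\lambda^{-1}}\geq\pm x.$$
\item If $\pm x\leq y\leq1$, then some $T\in\cC_6$ with diagonal $D(x)$ satisfies
$$\theta(T)\leq y+(\lambda-1)+\frac8{K(\lambda-\lambda^{-1})}.$$
\end{enumerate}
\end{lemma}

\begin{proof}
If positive numbers $p_i$ satisfy $p_ip_{i+1}\geq1$, then $\sum_ip_iT_{ii}+\off(T)\geq0$ for every edge matrix $T$, hence for every $T\in\cC_6$. The two choices
$$p=(\lambda^{-1},\lambda,\lambda^{\pm1},\lambda^{\mp1},\lambda,\lambda^{-1})$$
give $\sum_ip_iD(x)_{ii}=4K+\lambda+\lambda^{-1}\pm(\lambda-\lambda^{-1})x$, which proves the first point.

For the second, put $b_\pm=(y\pm x)/\lambda$, so that $0\leq b_\pm\leq2$, and put $c_\pm=\sqrt{K(K-b_\pm)}$. Let $T$ be the sum of the following five edge matrices, placed in order on $\{1,2\},\dots,\{5,6\}$:
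\begin{gather*}
\begin{pmatrix}K\lambda&-c_+\\-c_+&(K-b_+)/\lambda\end{pmatrix},\qquad
\begin{pmatrix}b_+/\lambda&-b_+\\-b_+&\lambda b_+\end{pmatrix},\qquad
\begin{pmatrix}1-y&y-1\\y-1&1-y\end{pmatrix},\\
\begin{pmatrix}\lambda b_-&-b_-\\-b_-&b_-/\lambda\end{pmatrix},\qquad
\begin{pmatrix}(K-b_-)/\lambda&-c_-\\-c_-&K\lambda\end{pmatrix}.
\end{gather*}
Its diagonal is $D(x)$. Since $\sqrt{1-u}\geq1-u/2-u^2/2$ on $[0,1]$, we have $c_\pm\geq K-b_\pm/2-2/K$. Using $b_++b_-=2y/\lambda$, we get
$$\off(T)\leq-4K-2+2(1-\lambda^{-1})y+8/K,$$
that is,
$$\theta(T)\leq\frac{2y}{\lambda+1}+\frac{\lambda-1}{\lambda+1}+\frac8{K(\lambda-\lambda^{-1})}.$$
As $y\geq0$, the claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:encoding}}
The matrix $X$ will carry the $r$ pairs of inequalities, and $Y$ the constraint on their sum. Choose first $\lambda$ and then $K$ so that
$$r\Big(\lambda-1+\frac8{K(\lambda-\lambda^{-1})}\Big)\leq\frac\delta4.$$
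Let $\Delta=\sum_{i<L}(e_i-e_{i+1})(e_i-e_{i+1})^*\in M_L$ be the Laplacian of the path. Its kernel consists of the constant vectors; let $\mu>0$ be its smallest nonzero eigenvalue. For a constant $K'$ chosen below, set
\begin{align*}
h&=(\lambda-\lambda^{-1})(g+\delta/2)-r(4K+\lambda+\lambda^{-1}),\\
X&=D(x_1)\oplus0\oplus D(x_2)\oplus0\oplus\dots\oplus D(x_r)\oplus0,\\
Y&=K'\Delta\otimes1+E_{11}\otimes h,
\end{align*}
where the zeros have size one. Then $\Psi_{x,g}=\Phi_{X,Y}$ has the announced form. By the choice of $h$,
\begin{equation}\label{eq:h}
h-\sum_j\off(T_j)=(\lambda-\lambda^{-1})\Big(g+\frac\delta2-\sum_j\theta(T_j)\Big)
\end{equation}
for all $T_1,\dots,T_r\in M_6(\cB)$.

Let us prove the first point. A solution satisfies $0\leq y_j\leq g\leq1$. Take $T_j$ from Lemma \ref{lem:block}(2), and let $Z$ be the off-diagonal part of $T_1\oplus0\oplus\dots\oplus T_r\oplus0$. Then $X+Z\in\cC_L$. Put $W=E_{11}\otimes h-Z$, whose norm is at most some $R=R(r,\delta)$. By \eqref{eq:h}, the compression of $W$ to $\ker\Delta$ is
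$$\frac{h-\off(Z)}L\geq c:=\frac{(\lambda-\lambda^{-1})\delta}{4L}.$$
Fix $K'$ with $K'\mu>R+R^2/c$. Taking the Schur complement of this compression shows that $Y-Z=K'\Delta\otimes1+W$ is positive and invertible. Hence $Y-Z\in\cC_L$, and Lemma \ref{lem:split} applies.

For the second point, two maps on $M_2$ at distance at most $\eta$ have Choi matrices at distance at most $2\eta$. Adding $2\eta$ to the Choi matrix of $\Phi_{X,Y}$ therefore gives a decomposable map, namely $\Phi_{X+2\eta,Y+2\eta}$. Lemma \ref{lem:split} provides $Z$ with
$$X+2\eta+Z\in\cC_L,\qquad Y+2\eta-Z\geq0.$$
Let $T_j\in\cC_6$ be the diagonal block of the first matrix at the position of $D(x_j)$. By Lemma \ref{lem:block}(1),
$$y_j:=\theta(T_j)+\frac{12\lambda\eta}{\lambda-\lambda^{-1}}\geq\pm x_j.$$
Each nonzero entry of $Z$ outside these blocks joins a diagonal entry $2\eta$ to a diagonal entry $K\lambda+2\eta$ of a positive matrix. Its norm is thus at most $\sqrt{2\eta(K\lambda+2\eta)}$. On the other hand, summing all entries of $Y+2\eta-Z$ gives $\off(Z)\leq h+2L\eta$. Therefore $\sum_j\off(T_j)\leq h+O(\sqrt\eta)$, and \eqref{eq:h} yields
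$$\sum_jy_j\leq g+\delta/2+O(\sqrt\eta).$$
The implied constants depend only on $r$ and $\delta$, so a sufficiently small $\eta$ works. \qed

\section{Applications to operator algebras}
\label{sec:algebras}

We say that a unital $C^*$-algebra $\cA\subseteq B(H)$ has a \emph{gap of length $r$} if there are self-adjoint $x_1,\dots,x_r,g\in\cA$ and $\delta>0$ such that $(x;g)$ is solvable in $B(H)$ while $(x;g+\delta)$ is not solvable in $\cA$. By scaling, we may assume $\|g\|\leq1$. Applying the first point of Theorem \ref{thm:encoding} in $B(H)$ and the second in $\cA$ gives the following.

\begin{corollary}\label{cor:gap}
If $\cA$ has a gap of length $r$, then some spatially decomposable map $M_2\to M_{7r}(\cA)$ is not a norm limit of maps decomposable in $M_{7r}(\cA)$.
\end{corollary}

\subsection{The weak expectation property}
We use Haagerup's norm $\|\cdot\|_{\mathrm{dec}}$ \cite{haa}. For a self-adjoint map $u:\ell_\infty^r\to\cA$ with $u(e_j)=x_j$, it is the infimum of the scalars $c$ such that $(x;c)$ is solvable in $\cA$. The same infimum taken in $B(H)$ is $\|u\|_{\mathrm{cb}}$. A general map $u$ has the same two norms as the self-adjoint map $e_j\mapsto\left(\begin{smallmatrix}0&u(e_j)\\u(e_j)^*&0\end{smallmatrix}\right)$.

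The following known criterion combines Kirchberg's tensor characterization of the WEP \cite{kir} with Pisier's linearization argument \cite{pis96}; see \cite{jlm,pis-book}.

\begin{theorem}\label{thm:wep}
A unital $C^*$-algebra $\cA$ has the WEP if and only if $\|u\|_{\mathrm{cb}}=\|u\|_{\mathrm{dec}}$ for all $q$ and all linear maps $u:\ell_\infty^3\to M_q(\cA)$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:cstar}(1)]
If $\cA$ fails the WEP, then by Theorem \ref{thm:wep} and the remarks before it, some $M_q(\cA)$ has a gap of length $3$. Corollary \ref{cor:gap} gives the required map.

Suppose now that $\cA$ has the WEP, and let $\Phi:M_n\to M_q(\cA)$ be spatially decomposable. Applying a weak expectation entrywise, we get $C_\Phi=P+Q^\Gamma$ with $P,Q$ positive in $M_{nq}(\cA)^{**}$. These are weak$^*$ limits of positive elements of $M_{nq}(\cA)$. So $\Phi$ lies in the weak closure of the convex cone of maps decomposable in $M_q(\cA)$, which is also its norm closure.
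\end{proof}

\subsection{Injectivity}\label{sec:inj}
Theorem \ref{thm:wep} gives no control on $q$. To produce a map into a $\mathrm{II}_1$ algebra itself, we need a gap whose size does not depend on the algebra. We obtain it from Connes' hypertrace argument \cite{con}.

\begin{lemma}\label{lem:finite}
If $\cN\subseteq B(H)$ is a non-injective von Neumann algebra with a faithful normal tracial state $\tau$, then $M_2(\cN)$ has a gap of length $5$.
\end{lemma}

\begin{proof}
We first find a non-injective subalgebra with four generators. Some finitely generated subalgebra of $\cN$ is non-injective, since these subalgebras form a directed family with union $\cN$. Adjoining its self-adjoint generators one at a time, we reach an injective subalgebra $\cN_1$ with separable predual which ceases to be injective when one more self-adjoint element is adjoined. The center of $\cN_1$ has one self-adjoint generator, and each of the factors $M_k$ and $\mathcal R$ is generated by two self-adjoint contractions. By the structure of finite injective algebras, $\cN_1$ is thus generated by three self-adjoint elements. Exponentiating, we obtain unitaries $u_1,\dots,u_4\in\cN$ which generate a non-injective algebra $\cN_0$.

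Consider the real subspace
$$\mathcal V=\Big\{k+\sum_{j=1}^4(T_j-u_j^*T_ju_j)\ :\ T_j=T_j^*\in B(H),\ k=k^*\in\cN_0,\ \tau(k)=0\Big\}.$$
Suppose that a state $\varphi$ on $B(H)$ vanishes on $\mathcal V$. Then $\varphi=\tau$ on $\cN_0$, and $\varphi(bT)=\varphi(Tb)$ for all $T\in B(H)$ and all $b$ in the $*$-algebra generated by the $u_j$. Both sides are bounded by $\tau(b^*b)^{1/2}\|T\|$, so the identity extends to all $b\in\cN_0$. The formula $\tau(E(T)b)=\varphi(Tb)$ then defines a conditional expectation $E$ onto $\cN_0$, a contradiction.

By the Hahn--Banach theorem, $\mathcal V$ must therefore meet the open cone of positive invertible operators. After scaling,
$$k+\sum_{j=1}^4(T_j-u_j^*T_ju_j)\geq1.$$
Put $u_0=1$ and $T_0=-(T_1+\dots+T_4)$. For $0\leq j\leq4$ and small $\varepsilon>0$, let
$$x_j=\begin{pmatrix}0&u_j\\u_j^*&0\end{pmatrix},\qquad y_j=\begin{pmatrix}1-\varepsilon T_j&0\\0&u_j^*(1-\varepsilon T_j)^{-1}u_j\end{pmatrix}.$$
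Then $y_j\geq\pm x_j$. The first diagonal entry of $\sum y_j$ is $5$, and the second is
$$5-\varepsilon\sum_{j=1}^4(T_j-u_j^*T_ju_j)+O(\varepsilon^2)\leq5+\varepsilon k-\varepsilon/2$$
if $\varepsilon$ is small enough. Hence $(x;g)$ is solvable in $B(H\oplus H)$ for $g=\diag(5,5+\varepsilon k-\varepsilon/2)\in M_2(\cN)$.

The normalized trace of $g$ is $5-\varepsilon/4$. In a tracial von Neumann algebra,
\begin{equation}\label{eq:trace}
y\geq\pm x\quad\Longrightarrow\quad\tau(y)\geq\tau(|x|),
\end{equation}
as one sees by cutting with the spectral projection of $x$ for $[0,\infty)$ and with its complement. Since $|x_j|=1$ for all five indices, $(x;g+\varepsilon/8)$ is not solvable in $M_2(\cN)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:inj}]
For (1)$\Rightarrow$(2), compose both summands of a decomposition in $B(H)$ with a conditional expectation onto $\cM$.

For (2)$\Rightarrow$(1), suppose that $\cM$ is not injective. It then has a non-injective direct summand which is either properly infinite, or of type $\mathrm{II}_1$ with a faithful normal tracial state. Property (2) passes to direct summands, so we may assume that $\cM$ is one of these two kinds. In the first case $\cM\cong M_q(\cM)$ for all $q$, and $\cM$ fails the WEP, so Theorem \ref{thm:cstar}(1) contradicts (2). In the second case we can write $\cM\cong M_{70}(\cN)$, and $\cN$ is not injective. Lemma \ref{lem:finite} and Corollary \ref{cor:gap} give a map into $M_{35}(M_2(\cN))\cong\cM$ which violates (2).

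It remains to prove (2)$\Leftrightarrow$(3). Let $\mathcal P$ be the closed cone of normal PPT functionals. Let $\mathcal F\subseteq\mathcal P$ be the set of non-negative multiples of the approximating states in (3). Taking direct sums shows that $\mathcal F$ is a convex cone. We compute the dual cones in the self-adjoint part of $M_n\otimes\cM$.

If $C=P+Q^\Gamma$ with $P,Q\geq0$, the diagonal blocks of $P$ and $Q$ are dominated by those of $C$, so $\|P\|,\|Q\|\leq n\|C\|$. By the Krein--\v Smulian theorem, the cone of such $C$ is weak$^*$ closed. It is therefore the dual cone of $\mathcal P$.

If $\Phi$ is spatially decomposable and $\Lambda:\cM\to M_m$ is completely positive, then $\Lambda\circ\Phi$ is decomposable by St{\o}rmer's theorem. So $C_\Phi$ is in the dual cone of $\mathcal F$. The converse follows from \eqref{eq:pairing}: write $V=V_0W$ with $V_0$ an isometry, take $\Lambda=V_0^*(\cdot)V_0$, and absorb $W$ into the PPT matrix.

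Thus (2) says that $\mathcal P$ and $\mathcal F$ have the same dual cone. By the bipolar theorem this is equivalent to $\mathcal P=\overline{\mathcal F}$, which is (3).
\end{proof}

\subsection{Nuclearity}
We pass from injectivity to nuclearity through the commutants of representations, a classical device; compare \cite{boz,kav}.

\begin{proof}[Proof of Theorem \ref{thm:cstar}(2)]
A completely positive map on the second tensor factor preserves the PPT property. If $\cA$ is nuclear, the approximate factorizations of its identity map thus give the required approximation.

Conversely, assume the approximation property. Let $\pi$ be a representation of $\cA$ with cyclic vector $\zeta$, and let $\Phi:M_n\to\pi(\cA)'$ be spatially decomposable. Define a bounded functional on $M_n\otimes\cA$ by
$$f(e\otimes a)=\langle\zeta,\Phi(e)\pi(a)\zeta\rangle.$$
If $\Lambda:M_m\to\cA$ is completely positive, the functional $\varphi(b\otimes y)=\langle\zeta,b\,\pi(\Lambda(y))\zeta\rangle$ is positive on $\pi(\cA)'\otimes M_m$. For every PPT matrix $\rho$ we therefore have
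$$f([\id\otimes\Lambda](\rho))=\varphi([\Phi\otimes\id](\rho))\geq0.$$
By assumption, $f$ is then non-negative on all PPT elements. This means that $C\oplus C^\Gamma\mapsto f(C)$ is a positive functional on an operator system in $M_n(\cA)\oplus M_n(\cA)$. A positive extension gives positive functionals $f_1,f_2$ with $f(C)=f_1(C)+f_2(C^\Gamma)$.

For $e,a\geq0$ we have
$$0\leq f_i(e\otimes a)\leq\|e\|f(I\otimes a)\leq\|e\|\,\|\Phi(I)\|\,\langle\zeta,\pi(a)\zeta\rangle.$$
The Radon--Nikodym theorem for positive functionals yields linear maps $\Phi_i:M_n\to\pi(\cA)'$ with $f_i(e\otimes a)=\langle\zeta,\Phi_i(e)\pi(a)\zeta\rangle$. They are completely positive, because
$$\sum_{k,l}\langle\pi(a_k)\zeta,\Phi_i(E_{kl})\pi(a_l)\zeta\rangle=f_i\Big(\sum_{k,l}E_{kl}\otimes a_k^*a_l\Big)\geq0.$$
Since $\zeta$ is cyclic, $\Phi=\Phi_1+\Phi_2\circ\top$.

By Theorem \ref{thm:inj}, $\pi(\cA)'$ is injective, and hence so is $\pi(\cA)''$. The bidual $\cA^{**}$ is a direct product of algebras $\pi(\cA)''$ with $\pi$ cyclic. It is therefore injective, and $\cA$ is nuclear.
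\end{proof}

\section{Random maps between matrix algebras}
\label{sec:random}

Let $G_1,\dots,G_r$ be independent standard $\mathrm{GUE}_d$ matrices, with density proportional to $\exp(-\frac d2\Tr G^2)$. Set $G_0=I_d$ and $s_0=1$. For a tuple $t=(t_0,\dots,t_r)$ of self-adjoint $m\times m$ matrices, write
$$H_t=\sum_{\alpha=0}^rG_\alpha\otimes t_\alpha,\qquad h_t=\sum_{\alpha=0}^rs_\alpha\otimes t_\alpha.$$
We denote by $\lambda_{\max}$ the top of the spectrum.

\subsection{Coefficients depending on the random matrices}
We need the following case of a theorem of Chen, Garza-Vargas and van Handel.

\begin{theorem}[\cite{cgv}]\label{thm:cgv}
Fix $r$ and $\varepsilon>0$. For any deterministic sequence of tuples $t=t(d)$ of size $m=e^{o(d)}$, the probability that $\|H_t\|\leq(1+\varepsilon)\|h_t\|$ tends to one.
\end{theorem}

In our application the coefficients come from a PPT state, which may be correlated with the map, as it is in \cite{chn}. We therefore need a bound for all $t$ at once; see \cite{pis14,gsh} for earlier uniform statements of this kind. A direct union bound stops at $m$ of order $\sqrt d$. To go further, we first reduce to vectors with comparable Schmidt coefficients, on which concentration is $m$ times stronger. Sorting coordinates by size is a familiar step in eigenvalue estimates for random graphs \cite{fks}.

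\begin{proposition}\label{prop:uniform}
For all $r$ and $\varepsilon>0$ there is $\gamma>0$ such that, almost surely for large $d$,
$$\lambda_{\max}(H_t)\leq\lambda_{\max}(h_t)+\varepsilon$$
simultaneously for all $m\leq\gamma d$ and all tuples $t$ of self-adjoint contractions in $M_m$.
\end{proposition}

\begin{proof}
Assume $\varepsilon<1$; we prove the bound with $5\varepsilon$. Put $\kappa=3r+1$ and $w=\kappa/\varepsilon$. Almost surely, $\sum_\alpha\|G_\alpha\|\leq\kappa$ for large $d$. Call a unit vector of $\mathbb C^d\otimes\mathbb C^m$ \emph{flat} if its Schmidt coefficients are at most $e^w/\sqrt m$. Let $F_t$ be the maximum of $\langle\psi,H_t\psi\rangle$ over flat vectors $\psi$.

We first reduce to flat vectors. Let $\psi=\sum_ic_i\,v_i\otimes v_i'$, with $c_i>0$, be the Schmidt decomposition of a unit top eigenvector of $H_t$. The numbers $k_{ij}=\langle v_i\otimes v_i',H_t\,v_j\otimes v_j'\rangle$ satisfy
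$$\sum_j|k_{ij}|\leq\sum_\alpha\|G_\alpha v_i\|\,\|t_\alpha v_i'\|\leq\kappa.$$
Cut $\mathbb R$ into intervals of length $w$ with a uniformly random offset, and group the indices $i$ according to the interval containing $\log c_i$. Two indices are separated with probability at most $|\log(c_i/c_j)|/w$. Moreover,
$$c_ic_j|\log(c_i/c_j)|\leq(c_i^2+c_j^2)/2.$$
The sum of $c_ic_j|k_{ij}|$ over separated pairs thus has expectation at most $\kappa/w=\varepsilon$. For some offset, the resulting orthogonal pieces $\psi_b$ of $\psi$ satisfy
$$\sum_b\langle\psi_b,H_t\psi_b\rangle\geq\lambda_{\max}(H_t)-\varepsilon,\qquad\sum_b\|\psi_b\|^2=1.$$
One piece therefore has Rayleigh quotient at least $\lambda_{\max}(H_t)-\varepsilon$. Let $m'\leq m$ be its Schmidt rank, and let $t'$ be the compression of $t$ to the span of its vectors $v_i'$. Its coefficients are within a factor $e^w$ of each other, so after normalization it is flat in $\mathbb C^d\otimes\mathbb C^{m'}$. Hence
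$$\lambda_{\max}(H_t)\leq F_{t'}+\varepsilon,\qquad\lambda_{\max}(h_{t'})\leq\lambda_{\max}(h_t).$$
It now suffices to prove $F_t\leq\lambda_{\max}(h_t)+4\varepsilon$ for all $t$ of size $m\leq\gamma d$.

Fix $m\leq d$ and $t$. We have $F_t+\kappa\leq\|H_t+\kappa\|$ and $\|h_t+\kappa\|=\lambda_{\max}(h_t)+\kappa\leq2\kappa$. By Theorem \ref{thm:cgv}, a median of $F_t$ is at most $\lambda_{\max}(h_t)+\varepsilon$ for large $d$. This is uniform in $m\leq d$ and $t$, since the theorem allows arbitrary sequences.

Identify a flat vector $\psi$ with a $d\times m$ matrix $V$. Then
$$\langle\psi,(G_\alpha\otimes t_\alpha)\psi\rangle=\Tr(G_\alpha Vt_\alpha^\top V^*),\qquad\|Vt_\alpha^\top V^*\|_{\mathrm{HS}}\leq\|V\|\leq e^w/\sqrt m.$$
So $F_t$ is Lipschitz in $(G_1,\dots,G_r)$ for the Hilbert--Schmidt norm, with constant $e^w\sqrt{r/m}$. Gaussian concentration gives
$$\mathbb P\big[F_t>\lambda_{\max}(h_t)+2\varepsilon\big]\leq e^{-cdm},\qquad c=\frac{\varepsilon^2}{2re^{2w}}.$$

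The tuples of size $m$ have an $\varepsilon/\kappa$-net, for the norm $\max_\alpha\|t_\alpha\|$, of cardinality at most $(3\kappa/\varepsilon)^{(r+1)m^2}$. Choose $\gamma\leq1$ with $\gamma(r+1)\log(3\kappa/\varepsilon)\leq c/2$. The probability of failure at some point of some net with $m\leq\gamma d$ is at most $\sum_{m\geq1}e^{-cdm/2}$, which is summable in $d$. Finally, $F_t$ and $\lambda_{\max}(h_t)$ are both $\kappa$-Lipschitz in $t$, so passing from the nets to all tuples costs $2\varepsilon$.
\end{proof}

\begin{corollary}\label{cor:transfer}
Let $\phi_0,\dots,\phi_r:M_n\to M_L$ be hermiticity preserving, and suppose that $\sum_\alpha\phi_\alpha(\cdot)\otimes s_\alpha$ is spatially decomposable. For every $\varepsilon>0$ there is $\gamma>0$ such that, almost surely for large $d$, the map
$$\sum_{\alpha=0}^r\phi_\alpha(\cdot)\otimes G_\alpha+\varepsilon\Tr(\cdot)I_{Ld}$$
is $\lfloor\gamma d\rfloor$-decomposable.
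\end{corollary}

\begin{proof}
Let $\rho\in M_n\otimes M_m$ be a normalized PPT matrix, and put $t_\alpha=[\phi_\alpha\otimes\id](\rho)\in M_{Lm}$. These matrices have norm at most $R=1+\max_\alpha\|\phi_\alpha\|_{\mathrm{cb}}$, and $h_t\geq0$ by hypothesis. Apply Proposition \ref{prop:uniform} to $-t/R$ with accuracy $\varepsilon/R$. It gives $H_t\geq-\varepsilon$ for all such $\rho$, provided that $Lm/d$ is below a fixed constant. Up to the order of the tensor factors, the image of $\rho$ under the amplified map is $H_t+\varepsilon$.
\end{proof}

\subsection{GUE maps}

\begin{proof}[Proof of Theorem \ref{thm:finite}(1)]
We can write $G=n^{-1/2}\sum_{\alpha=1}^{n^2}\sigma_\alpha\otimes G_\alpha$ with independent $\mathrm{GUE}_d$ matrices $G_\alpha$. The first claim follows from Proposition \ref{prop:free} and Corollary \ref{cor:transfer}, applied to $\Phi^{(2/\sqrt n)}$ with $\varepsilon=a-2/\sqrt n$.

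For the second claim we run the argument of \cite{chn} on a corner. Let $m=\lceil\beta d\rceil$. The compression of the Choi matrix to $\mathbb C^n\otimes\mathbb C^m$ is $a+\sqrt{m/d}\,G'$, where $G'$ is a standard $\mathrm{GUE}_{nm}$ matrix, and so is its partial transpose. Choose $c>2$ with $ca<\sqrt\beta$. Almost surely, $c-G'$ is PPT for large $d$, and
$$\frac1{nm}\Tr\big[(c-G')(a+\sqrt{m/d}\,G')\big]\longrightarrow ca-\sqrt\beta<0.$$
We conclude with \eqref{eq:pairing}.
\end{proof}

For fixed $n\geq17$ and $2/\sqrt n<a<1/2$, the smallest ancilla on which $\Phi_d$ detects a PPT state thus has dimension of order exactly $d$.

\subsection{Maps on a qubit}

\begin{proof}[Proof of Theorem \ref{thm:finite}(2)]
Apply Theorem \ref{thm:encoding} with $r=9$ and $\delta=1/6$, so that $L=63$. On the Fock space, the inequality $(3\ell_j\mp1)(3\ell_j\mp1)^*\geq0$ gives
$$3\ell_j\ell_j^*+\tfrac13\geq\pm s_j,\qquad\sum_{j=1}^9\big(3\ell_j\ell_j^*+\tfrac13\big)\leq6.$$
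Hence $\Psi_{s/6,1}$ is spatially decomposable, where $s=(s_1,\dots,s_9)$.

Now let $x=(G_1/6,\dots,G_9/6)$. Almost surely,
$$\sum_{j=1}^9\frac1d\Tr|G_j|\longrightarrow9\cdot\frac8{3\pi}>7.$$
By \eqref{eq:trace}, the problem $(x;7/6)$ is not solvable in $M_d$ for large $d$. So $\Psi_{x,1}$ is at distance at least $\eta$ from the decomposable maps, and
$$\Psi=\Psi_{x,1}+\tfrac\eta4\Tr(\cdot)I_{63d}$$
is at distance at least $\eta/2$ from them. Corollary \ref{cor:transfer} with $\varepsilon=\eta/8$ shows that, for large $d$, $\Psi$ is $\lfloor\gamma d\rfloor$-decomposable and $\Psi(I)\geq\eta/4$. Also $\|\Psi(I)\|\leq R$ for an absolute constant $R$.

The unital map $\Psi(I)^{-1/2}\Psi(\cdot)\Psi(I)^{-1/2}$ is therefore $\lfloor\gamma d\rfloor$-decomposable and at distance at least $\delta_0=\eta/(2R)$ from the decomposable maps. This settles output dimensions divisible by $63$. For the others, take a direct sum with $\frac12\Tr(\cdot)I$ on the remaining coordinates. We may take $\gamma_0=\gamma/64$.
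\end{proof}

We close with a consequence for liftings. The operator system
$$\mathcal S=\{X\oplus X^\top:X\in M_2\}\subseteq M_4$$
is spanned by the identity and three anticommuting self-adjoint unitaries. Its completely positive maps correspond to the spatially decomposable maps on $M_2$. Other four dimensional operator systems without the lifting property were found by Harris \cite{har}.

\begin{corollary}
Some unital completely positive map from $\mathcal S$ to the Calkin algebra has no completely positive lifting to $B(\ell^2)$.
\end{corollary}

\begin{proof}
Take the direct sum, over all large $d$, of the maps of Theorem \ref{thm:finite}(2). For each $m$, all but finitely many summands are $m$-decomposable. The induced map into the Calkin algebra is thus spatially decomposable. A spatially decomposable lifting would differ from the direct sum by a map with compact values. Its compressions to the summands would be decomposable, and their distance to the given maps would tend to zero, a contradiction.
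\end{proof}

In Theorem \ref{thm:finite}(2) the distance to the decomposable maps is an absolute constant. In our proof of Theorem \ref{thm:inj} it depends on the algebra.

\begin{question}
Is there $\delta>0$ such that every non-injective von Neumann algebra $\cM$ admits a unital spatially decomposable map $M_2\to\cM$ at distance at least $\delta$ from all maps decomposable in $\cM$?
\end{question}

\end{document}
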